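# How Many Soft-Thresholding Steps per Majorization? A Phase Transition for SCAD and MCP Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Majorization-minimization algorithms for SCAD and MCP regression replace the penalty by a weighted lasso penalty and then decrease the resulting surrogate by iterated soft-thresholding. The number $m$ of thresholding steps spent on each surrogate is usually treated as a matter of computational convenience. We show that it decides which estimator is computed.

We consider least squares with $N$ observations, $p$ irrelevant predictors, an independent Gaussian design $X$, a null starting value and a fixed step size $\eta\le\|X\|^{-2}$. Under standard conditions on sparsity, noise and minimum signal, the iterates converge to the oracle estimator if $\|\beta^*\|\le c(1+m\eta)\lambda\sqrt{N/\log p}$. Suppose instead that $K_0=\sqrt N\|y\|/\{(1+m\eta)\lambda\}$ exceeds $N$ by an explicit subpolynomial factor and is at most $p^{1-\delta}$. The iterates then converge to a vector that interpolates the data and gives negligible weight to the true variables. This limit selects $K_0$ variables, up to logarithmic factors, and almost all of them are those chosen by marginal screening. We find the exact asymptotic model size for long inner loops, and for MCP with short inner loops. Together the two results locate the critical value of $m$ up to a factor $p^{o(1)}$.

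## 1 Introduction

Nonconvex penalties such as SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) are used in high-dimensional regression because they can select variables without shrinking large effects. The penalized objective function may have many local minima, so the estimator that is reported is defined in part by the algorithm that computes it.

A widely used class of algorithms majorizes the penalty by a linear function of the absolute coefficients. Exact minimization of each surrogate gives the LLA algorithm of Zou and Li (2008). Schifano, Strawderman and Wells (2010) minimize the surrogate by iterated soft-thresholding, a procedure they call MIST, and show that one thresholding step per majorization is enough for convergence to a stationary point under their regularity conditions. In their simulations, all with more observations than predictors, the one-step version did about as well as LLA. They point out that the answer can depend on the starting value, and that their preferred starting value is unavailable when there are more predictors than observations.

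Later work gives several routes to a good solution in that setting. One may start from the lasso (Zhang and Zhang, 2012; Fan, Xue and Zou, 2014), follow a decreasing sequence of penalty parameters (Wang, Liu and Zhang, 2014), or impose a side constraint (Loh and Wainwright, 2015). Closest to the present paper, Fan, Liu, Sun and Zhang (2018) solve each surrogate to a prescribed tolerance and bound the number of steps this takes. The slow initial phase of iterated thresholding for the lasso is discussed by Xiao and Zhang (2013). In the negative direction, Zhang, Wainwright and Jordan (2017) construct special designs on which local descent finds poor minima. To our knowledge, these results neither give a lower bound on the work that a surrogate requires nor identify the limit when less work is done.

In this paper we answer both questions for least squares with an independent Gaussian design and a null starting value. When $p$ is a power of $N$ and the signal is strong, in the range specified in Corollary 3.3, the critical number of thresholding steps per majorization is
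$$
m^*=\frac pN\cdot\frac{\|\beta^*\|}{\lambda\sqrt N},
$$
up to a factor $p^{o(1)}$. With more steps, the algorithm converges to the oracle estimator. With fewer, it converges to a model that has more than $N$ variables and nearly coincides with the model chosen by sure independence screening (Fan and Lv, 2008).

The paper is organized as follows. Section 2 introduces the model and the algorithm. Section 3 states the results and explains the mechanism behind them. Section 4 discusses their scope. All proofs are collected in the Appendix.

## 2 MIST with a finite inner loop

Let $y=X\beta^*+e$. The $N\times(s+p)$ matrix $X$ has independent $N(0,1/N)$ entries and columns $x_j$. The error $e\sim N(0,\sigma^2I/N)$ is independent of $X$, and $\sigma\ge0$. This is the usual linear model divided by $\sqrt N$. The support $S$ of $\beta^*$ has $s\le N$ elements. We put $\ell=\log p$ and take limits as $p\to\infty$ with $\ell^2\le N\le p$. Unmarked norms are Euclidean or operator norms.

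The objective function is
$$
F(\beta)=\tfrac12\|y-X\beta\|^2+\lambda^2\sum_j\rho(|\beta_j|/\lambda),
$$
where $\rho(0)=0$ and
$$
\rho'(t)=\psi(t)=\min\{1,L(a-t)_+\},\qquad L=\frac1{a-a_0}.
$$
MCP corresponds to $a_0=0$ and $a>1$. SCAD corresponds to $a_0=1$ and $a>2$. The parameter $a$ is fixed, and $L<1$ in both cases.

Let $\mathcal S(u;v)$ denote componentwise soft-thresholding of $u$ at the levels $v$. Given an integer $m\ge1$ and a step size $0<\eta\le\|X\|^{-2}$, the algorithm MIST($m$) starts at $\beta^0=0$ and computes
$$
\beta^{k+1}=\mathcal S\big(\beta^k+\eta X^T(y-X\beta^k);\ \eta w^k\big),\qquad w_j^k=\lambda\psi(|\beta_j^{\bar k}|/\lambda).\tag{1}
$$
Here $\bar k=m\lfloor k/m\rfloor$, so the weights are held fixed over *blocks* of $m$ steps. The case $m=1$ is the simplified algorithm in Section 3.2 of Schifano, Strawderman and Wells (2010). Larger $m$ gives the nested algorithm of their Section 3.1 with its inner loop stopped after $m$ steps.

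The results depend on $m$ and $\eta$ through
$$
h=m\eta .
$$
The largest permitted step size is of order $N/p$. The oracle estimator $\hat\beta^{or}$ is the least squares fit on $S$.

## 3 The critical number of inner iterations

### 3.1 Convergence to the oracle estimator

**Theorem 3.1.** *There are constants $c,C>0$, depending only on the penalty, with the following property. Suppose that*
$$
s\ell\le cN,\qquad \lambda\ge C\sigma\sqrt{\ell/N},\qquad \min_{j\in S}|\beta_j^*|\ge(a+1)\lambda.\tag{2}
$$
*Then, with probability tending to one, MIST($m$) converges to $\hat\beta^{or}$ for all $m$ and $\eta$ such that*
$$
\|\beta^*\|\le c(1+h)\lambda\sqrt{N/\ell}.\tag{3}
$$

A proof is given in Appendix A.2. The required value of $h$ is linear in $\|\beta^*\|/(\lambda\sqrt N)$, whereas the usual $O(1/k)$ bound for iterated thresholding leads to the square of this ratio. The next theorem shows that the linear dependence cannot be improved.

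### 3.2 Convergence to an interpolating solution

Define
$$
K_0=\frac{\sqrt N\,\|y\|}{(1+h)\lambda},\qquad \tau=\sqrt{2\log(p/K_0)}.
$$
Let $\Lambda=\ell$ for MCP and $\Lambda=\exp(\ell/\log\ell)$ for SCAD. In both cases $\Lambda=p^{o(1)}$.

**Theorem 3.2.** *Fix $\delta\in(0,1)$. There are constants $C_0,C_1,C$, depending only on $\delta$ and the penalty, such that the following holds with probability tending to one, simultaneously for all $\lambda$, $m$ and $\eta$ satisfying*
$$
\Lambda^{C_0}N\le K_0\le p^{1-\delta}.\tag{4}
$$

*(i) MIST($m$) converges to a vector $\hat\beta$ with $X\hat\beta=y$. Every nonzero entry of $\hat\beta$ has magnitude at least $a\lambda$, and $\|\hat\beta_S\|=o(\|y\|)$.*

*(ii) The number $\hat K$ of nonzero entries satisfies $\ell^{-C}\le\hat K/K_0\le\ell^C$. The support of $\hat\beta$ differs in $o(\hat K)$ elements from the set of the $\hat K$ variables with the largest values of $|x_j^Ty|$.*

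*(iii) If $h\ge\ell^{C_1}$, then $\hat K\sim\tau K_0$. If the penalty is MCP and $h\to0$, then*
$$
\hat K\sim\frac{e^{-\gamma}K_0}{a\tau},
$$
*where $\gamma$ is Euler's constant.*

The proof occupies Appendices A.3–A.7. Condition (2) is not needed, and the noiseless case is included. Under polynomial scaling the two theorems meet.

**Corollary 3.3.** *Assume (2). Let $p=\lceil N^\kappa\rceil$ and $\|\beta^*\|=\lambda N^{1/2+\alpha}$, where $0<\alpha<\kappa-1$. Take $\eta=\|X\|^{-2}$ and $m=\lceil N^\nu\rceil$ with $\nu\ge0$, and put $\nu^*=\kappa-1+\alpha$. With probability tending to one:*

*(i) if $\nu>\nu^*$, MIST($m$) converges to $\hat\beta^{or}$;*

*(ii) if $\nu<\nu^*$, it converges to a vector with $N^{1+\min(\alpha,\nu^*-\nu)+o(1)}$ nonzero entries, and $\|\hat\beta-\beta^*\|\ge(1-o(1))\|\beta^*\|$.*

The corollary follows on substituting $h\asymp N^{\nu-\kappa+1}$ and $\|y\|\sim\|\beta^*\|$ into (3) and (4).

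**Remark 3.4.** In Theorem 3.1, and in Theorem 3.2 when $h\ge\ell^{C_1}$, the proofs use only the length of the first block. Later blocks may have arbitrary finite lengths. In the range covered, stopping the first lasso problem too early cannot be repaired by solving later surrogates more accurately.

**Remark 3.5.** One can satisfy (3) by increasing $\lambda$, but at a statistical cost. The oracle estimator is a stationary point of $F$ only if all of its nonzero entries have magnitude at least $a\lambda$.

### 3.3 The mechanism

When $p\gg N$, the first iterations fit $y$ using a large number of very small coefficients. The residual then remains nearly parallel to $y$, so each irrelevant coefficient is driven by its marginal correlation with $y$. These coefficients compete for a fixed total: those with large correlations grow, while the others shrink to zero. If more than $N$ of them pass $a\lambda$ before the true variables have absorbed the signal, they fit $y$ with no further penalty gradient, and the algorithm stops moving.

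This competition is a form of Ostwald ripening (Lifshitz and Slyozov, 1961), and for MCP it resembles the linear model of Carr and Penrose (1998). Appendix A.4 shows that the iterates follow such a deterministic evolution for a limited time. The main difficulty is to exclude a slow escape afterwards, since a coefficient that falls below $a\lambda$ may dislodge others. Appendix A.3 does this by means of a maximal inequality.

## 4 Discussion

Linear majorizations of SCAD and MCP give a descent algorithm for every length of the inner loop. The results above show that these algorithms are not statistically interchangeable, even on an independent Gaussian design. From a null start, the one-step algorithm can treat a strong signal as though it were noise. The inner loop needed to prevent this grows in proportion to the signal, whereas the path-following method of Wang, Liu and Zhang (2014) uses only a logarithmic number of stages.

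Several limitations should be noted. The two thresholds differ by a power of $\log p$ for MCP and by $\exp\{O(\log p/\log\log p)\}$ for SCAD, and we do not describe the transition inside this window. The exact model size is obtained only in the two regimes of Theorem 3.2(iii). The theory does not cover $K_0>p^{1-\delta}$, correlated predictors, other loss functions, or algorithms that use momentum or line searches.

## A Appendix

Section A.1 collects preliminary facts, and Section A.2 proves Theorem 3.1. Section A.3 gives a criterion under which the iterates are trapped, and Section A.4 constructs a deterministic approximation to them. Sections A.5–A.7 combine these tools to prove Theorem 3.2.

### A.1 Preliminaries

By rescaling $y$ and $\beta$ we take $\lambda=1$. Write $r^k=y-X\beta^k$ and $\rho_\infty=\rho(a)$. Constants implied by $\lesssim$ depend only on the penalty and $\delta$, and $p$ is always taken sufficiently large. We use the elementary bounds $\psi\ge1/2$ on $[0,a/2]$, $\psi(t)\ge1-Lt$ and $\rho(t)\gtrsim\min(t,1)$.

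The surrogate at step $k$ is
$$
F_k(\theta)=\tfrac12\|y-X\theta\|^2+\sum_j\big\{\rho(|\beta^{\bar k}_j|)+w_j^k(|\theta_j|-|\beta^{\bar k}_j|)\big\}.
$$
Since $\rho$ is concave and $\psi$ is $L$-Lipschitz,
$$
F(\theta)\le F_k(\theta)\le F(\theta)+\tfrac L2\|\theta-\beta^{\bar k}\|^2.\tag{A.1}
$$
The basic inequality for a proximal gradient step (Beck and Teboulle, 2009, Lemma 2.3) states that, for every $\theta$,
$$
F_k(\beta^{k+1})+\frac{\|\beta^{k+1}-\theta\|^2}{2\eta}\le F_k(\theta)+\frac{\|\beta^k-\theta\|^2}{2\eta}.\tag{A.2}
$$
In particular, $F_k(\beta^k)$ decreases by at least $\|\beta^{k+1}-\beta^k\|^2/(2\eta)$ at each step.

Let $\hat y=y/\|y\|$. The algorithm is equivariant under sign changes of the columns, so we may arrange that $z_j=\sqrt N\,x_j^T\hat y\ge0$ for $j\notin S$. Given $y$, the $z_j$ are independent copies of a half-normal variable $Z$. They are independent of the components of the $x_j$, $j\notin S$, orthogonal to $y$. Put $Q(\zeta)=P(Z>\zeta)$ and
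$$
\mathcal T(\zeta)=\{j\notin S:z_j>\zeta\},\qquad
A(\zeta)=\sum_{j\in\mathcal T(\zeta)}x_j-\frac p{\sqrt N}\,\mathbb E[Z;Z>\zeta]\,\hat y.
$$
The hazard rate of $Z$ lies between $\zeta$ and $\zeta+1/\zeta$.

**Lemma A.1.** *With probability tending to one, the following hold for all index sets $B$, vectors $d$ and levels $\zeta\ge1$.*

*(D1) $\|X_B\|^2\lesssim1+|B|\ell/N$ and $\|Xd\|^2\lesssim\|d\|^2+(\ell/N)\|d\|_1^2$. Also $\|X_S\|\le3$ and $\|X\|^2\asymp p/N$.*

*(D2) $\|Xd\|^2\ge\frac{1+L}2\|d\|^2-C(\ell/N)\|d\|_1^2$.*

*(D3) $\max_{j\notin S}z_j\le2\sqrt\ell$, and $\big||\mathcal T(\zeta)|-pQ(\zeta)\big|\lesssim\sqrt{pQ(\zeta)\ell}+\ell$.*

*(D4) If $pQ(\zeta)\ge1$, then $\|A(\zeta)\|+\int_\zeta^\infty\|A(t)\|\,dt\lesssim\ell^2\sqrt{pQ(\zeta)}$.*

*(D5) If $K=|\mathcal T(\zeta)|\ge CN$, then $X_{\mathcal T(\zeta)}X_{\mathcal T(\zeta)}^T\succeq c(K/N)I$.*

*Proof.* The singular values of an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$ lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). A union bound gives the operator norm bounds in (D1). It also gives $\|X_B^TX_B-I\|\le(1-L)/4$ whenever $|B|\le2q$, where $q=\lfloor cN/\ell\rfloor$. Split $d$ into pieces $d_i$ of $q$ entries, in decreasing order of magnitude. Then $\sum_i\|d_i\|\le\|d\|+\|d\|_1/\sqrt q$, which yields the rest of (D1) and (D2).

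Statement (D3) follows from the Gaussian tail bound and from Bernstein's inequality at the levels where $pQ(\zeta)$ is an integer.

For (D4), condition on $y$ and the $z_j$. A union bound over the $p$ possible sets $\mathcal T(\zeta)$ shows that the part of $A(\zeta)$ orthogonal to $y$ has norm $\lesssim|\mathcal T(\zeta)|^{1/2}$. The parallel part is bounded by integrating (D3). For $\zeta>2\sqrt\ell$ only the expectation remains, and its integral is $O(1/p)$.

For (D5), write a unit vector as $t\hat y+v$ with $v\perp y$. Its image under $\sqrt N X_{\mathcal T(\zeta)}^T$ is $tz+Gv$, where $G$ is a $K\times(N-1)$ standard Gaussian matrix independent of $z$, and $\|z\|\ge\sqrt K$. Except with probability $Ce^{-cN}$, for all such vectors the component orthogonal to $z$ has norm at least $\sqrt K\|v\|/2$, and the component along $z$ has magnitude at least $|t|\sqrt K-2\sqrt N$. One of these is $\gtrsim\sqrt K$. A union bound completes the proof. $\square$

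We work on this event from now on. It does not depend on $\lambda$, $m$ or $\eta$, and on it $\eta\lesssim N/p$.

### A.2 Proof of Theorem 3.1

Put $n_0=N/\ell$, and let $c_1$ be a small constant. By (2) we may assume $s+\sigma^2\le c_1n_0$. Gaussian tail bounds show that, with probability tending to one, $\|e\|\le2\sigma$ and
$$
\|X^Te\|_\infty\le\tfrac12,\qquad \|X^T(y-X\hat\beta^{or})\|_\infty\le\tfrac12,\qquad \min_{j\in S}|\hat\beta_j^{or}|\ge a.
$$

*Step 1: $F(\beta^m)\lesssim c_1n_0$.* If $h\le1$, this follows from (3) and $F(\beta^m)\le F(0)=\|y\|^2/2$. Suppose that $h>1$.

During the first block, the surrogate is the lasso objective $F_0$. Let $d=\beta-\beta^*$ and $H(\beta)=F_0(\beta)-F_0(\beta^*)$. By (D2), $\|d\|\le2\|Xd\|+C\|d\|_1/\sqrt{n_0}$. Using $\|d_S\|_1\le\sqrt s\|d\|$, we obtain
$$
H(\beta)\ge\tfrac12\|Xd\|^2+\tfrac12\|d\|_1-2\|d_S\|_1\ge\tfrac14\big(\|Xd\|^2+\|d\|_1\big)-16s.\tag{A.3}
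$$
Hence $H(\beta)\ge c_1n_0$ implies $H(\beta)\ge c_2\sqrt{n_0}\,(\|d\|+\sqrt{n_0})$, where $c_2>0$ is a small constant depending on $c_1$. If this holds at $\beta^{k+1}$, then (A.2) with $\theta=\beta^*$ gives
$$
\|\beta^{k+1}-\beta^*\|\le\|\beta^k-\beta^*\|-c_2\eta\sqrt{n_0}.
$$
Now $H(\beta^k)$ is nonincreasing during the block. Thus $H(\beta^m)\ge c_1n_0$ would imply $\|\beta^*\|\ge c_2h\sqrt{n_0}$, contradicting (3) for small $c$. Therefore $H(\beta^m)<c_1n_0$, and (A.3) gives
$$
F(\beta^m)\le\|e\|^2+\|Xd\|^2+\|d\|_1+s\rho_\infty\lesssim c_1n_0.
$$

*Step 2: the only stationary point with $F\lesssim c_1n_0$ is $\hat\beta^{or}$.* This is a restricted convexity argument of the kind used by Zhang and Zhang (2012) and Loh and Wainwright (2015). Let $\beta$ be such a point, and now put $d=\beta-\hat\beta^{or}$. Stationarity means that $x_j^T(y-X\beta)\in\psi(|\beta_j|)\,\partial|\beta_j|$ for each $j$.

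For $j\in S$ we have $\psi(|\beta_j|)\le L|d_j|$. For $j\notin S$ we have $\psi(|\beta_j|)\ge1-L|d_j|$. Subtracting the corresponding equations for $\hat\beta^{or}$ and taking the inner product with $d$ gives
$$
\|Xd\|^2\le L\|d\|^2-\tfrac12\|d_{S^c}\|_1.
$$
The set $B=S\cup\{j:|\beta_j|>a\}$ has $|B|\lesssim c_1n_0$, and $\|d_{B^c}\|_1\lesssim c_1n_0$. Consequently
$$
\|d\|_1^2/n_0\lesssim c_1\big(\|d\|^2+\|d_{S^c}\|_1\big).
$$
For small $c_1$, (D2) forces $d=0$.

*Step 3: convergence.* The same decomposition and (D2) show that the sublevel set in Step 2 is bounded. By (A.2), the step lengths tend to zero. Every limit point of the iterates at the starts of blocks is therefore stationary, and these iterates converge to $\hat\beta^{or}$.

Eventually the weights vanish on $S$ and exceed $1/2$ elsewhere. Each step is then a nonexpansive map that fixes $\hat\beta^{or}$, so the whole sequence converges. $\square$

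### A.3 A trapping criterion

We need a version of the Rademacher–Menshov inequality. A *control* is a function $\Omega(t,t')=\sum_{t\le k<t'}\Omega_k$ with $\Omega_k\ge0$.

**Lemma A.2.** *Suppose that $\|u^{k'}-u^k\|^2\le\kappa^2\Omega(k,k')$ whenever $t\le k\le k'\le t'$. Then, for every set $B$ of columns,*
$$
\sum_{j\in B}\max_{t\le k\le t'}\{x_j^T(u^k-u^t)\}^2\lesssim\ell^2\|X_B\|^2\kappa^2\Omega(t,t').
$$

*Proof.* Assume that $\Omega=\Omega(t,t')>0$, and assign to $k$ the point $\Omega(t,k)/(2\Omega)\in[0,1)$. Let $k_{(i)}$ be the first index whose point lies in the same dyadic interval of length $2^{-i}$. Then $k_{(0)}=t$.

For fixed $i$, the distinct nontrivial links from $k_{(i)}$ to $k_{(i+1)}$ span disjoint time intervals. The squared increments of $u$ over these links sum to at most $\kappa^2\Omega$. Also $\|u^k-u^{k_{(I)}}\|^2\le2^{1-I}\kappa^2\Omega$ for every $I$. By the triangle inequality, the square root of the sum in the lemma is at most
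$$
\big(I+\sqrt{2^{1-I}|B|}\big)\,\|X_B\|\,\kappa\sqrt\Omega.
$$
Take $I=\lceil\log_2(2|B|)\rceil$. $\square$

**Proposition A.3.** *Let $k_0$ be the start of a block. Let $E\subset E_1=\mathcal T(\zeta)$ with $\zeta\ge1$, and let $n\ge N$ and $\alpha>0$. Put $K=|E_1|$, $W=n(a+\alpha)^2$ and $\vartheta=n\ell/K$. Suppose that $\beta=\beta^{k_0}$ satisfies*
$$
|E_1\setminus E|\le n,\qquad \min_{j\in E}|\beta_j|\ge a+\alpha,\qquad F(\beta)\le|E|\rho_\infty+n,\qquad \|\beta_{E^c}\|^2\le W.
$$
*Suppose also that, for a sufficiently small constant $c$,*
$$
\ell^2\vartheta^{3/2}(1+a/\alpha)^2\le c.\tag{A.4}
$$
*Then the iterates converge to a vector $\hat\beta$ with $X\hat\beta=y$ whose nonzero entries have magnitude at least $a$. Its support differs from $E_1$ in $O(n)$ elements, and $\|\hat\beta_S\|^2\lesssim W$. The remaining blocks may have arbitrary finite lengths.*

*Proof.* Put $u^k=\eta\sum_{k_0\le i<k}r^i$ and $f_j^k=x_j^Tu^k$. Define
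$$
I_k=\Big\{j\in E:\max_{k_0\le i\le k}|f_j^i|>|\beta_j^{k_0}|-a\Big\}.
$$
If $j\in E\setminus I_k$, then $\beta_j^i=\beta_j^{k_0}+f_j^i$ and $w_j^i=0$ for $k_0\le i\le k$. We shall prove that, for every $k$,
$$
\sum_{j\in I_k}(\beta_j^{k_0})^2\le W.\tag{A.5}
$$

Suppose that (A.5) holds for $k=k_1-1$, and set $E^*=E\setminus I_{k_1-1}$. In Steps 1–4, all times lie in $[k_0,k_1]$. The coordinates in $E^*$ have weight zero at every step in this interval. Since $|E_1\setminus E^*|\le2n$, (D1) and (D5) give
$$
X_{E^*}X_{E^*}^T\succeq c(K/N)I,\qquad \eta\lesssim N/K\le\vartheta/\ell.
$$
Any set of $O(n)$ columns has squared operator norm $\lesssim\vartheta K/N$.

*Step 1: dissipation bounds.* By concavity of $\rho$,
$$
F_k(\theta)\ge|E^*|\rho_\infty+\tfrac12\|y-X\theta\|^2+\sum_jw_j^k|\theta_j|.
$$
Initially $F\le|E^*|\rho_\infty+Cn$. The descent property therefore gives
$$
\sum_k\|\beta^{k+1}-\beta^k\|^2/\eta\lesssim n,\qquad \|r^{k+1}\|^2+\sum_jw_j^k|\beta_j^{k+1}|\lesssim n.\tag{A.6}
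$$

At time $k_0$, the part $\beta'$ of the iterate outside $E^*$ has squared norm at most $2W$. It has $O(n)$ entries larger than $a/4$ in magnitude, and its other entries have $\ell_1$ norm $O(n)$. By (D1),
$$
\|r^{k_0}+X\beta'\|^2\lesssim(\vartheta K/N)W.
$$
Adding the minimum norm correction on $E^*$ to $\beta^{k_0}-\beta'$ produces a vector $\theta$, supported on $E^*$, with $X\theta=y$ and $\|\beta^{k_0}-\theta\|^2\lesssim W$.

Define
$$
\Omega_j(t,t')=\sum_{t\le k<t'}\Big\{\eta w_j^k|\beta_j^{k+1}|+\frac{(\beta_j^{k+1}-\beta_j^k)^2}\eta\Big\},\qquad
\Omega(t,t')=\sum_j\Omega_j(t,t')+\eta\sum_{t\le k<t'}\|r^{k+1}\|^2.
$$
Summing (A.2) with this $\theta$ and using (A.6), we obtain
$$
\Omega(k_0,k_1)\lesssim W,\qquad \|\beta^k-\theta\|^2\lesssim W.\tag{A.7}
$$

*Step 2: few other coordinates become large.* Let $B$ consist of the $j\notin E^*$ for which $|\beta_j^k|>a/2$ at some time. Let $R$ be the complement of $B\cup E^*$. We claim that $|B|\lesssim n$.

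It suffices to count the set $B'$ of members that start with magnitude at most $a/4$. Until such a coordinate exceeds $a/2$, its weight is at least $1/2$. Its magnitude therefore increases by at most $\eta(x_j^Tr^k)^2/2$ per step. The motion of the coordinates in $E^*$, together with (A.6), shows that $\eta\sum_k\|r^k\|^2\lesssim Nn/K$. Hence
$$
|B'|\lesssim\|X_{B'}\|^2Nn/K\lesssim n+\vartheta|B'|,
$$
which proves the claim.

*Step 3: increments of one coordinate.* For $t<t'$, let $O_j$ be the oscillation of $f_j^k$ over $[t,t']$. We claim that
$$
|\beta_j^{t'}-\beta_j^t|\lesssim O_j+\Omega_j(t,t')^{1/2}.\tag{A.8}
$$
Assume by symmetry that $\beta_j^t\ge0$. Thresholding only moves a coordinate toward zero. Looking back to its last change of sign therefore gives $-O_j\le\beta_j^{t'}\le\beta_j^t+O_j$.

It remains to consider the case $D=\beta_j^t-\beta_j^{t'}>4O_j$. Let $k$ be the first time after $t$ at which $\beta_j^k<\beta_j^t-D/2$. From time $t$ to time $k-1$ the coordinate is at least $D/4$. The thresholds subtracted up to time $k-1$ thus sum to at most $4\Omega_j/D$. The last step has length at most $\Omega_j^{1/2}$. Hence $D/2\le O_j+4\Omega_j/D+\Omega_j^{1/2}$, and (A.8) follows.

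*Step 4: increments of $u$.* The motion on $E^*$ and the Cauchy–Schwarz inequality give
$$
\|u^{t'}-u^t\|^2\lesssim(N/K)\,\eta(t'-t)\,\Omega(t,t').\tag{A.9}
$$
There is therefore a smallest finite $\kappa$ for which the hypothesis of Lemma A.2 holds on $[k_0,k_1]$. We show that
$$
\kappa^2\lesssim(N/K)\sqrt\vartheta.\tag{A.10}
$$

Intervals with $\eta(t'-t)\le4\sqrt\vartheta$ are covered by (A.9). Consider a longer interval, and write $\Omega=\Omega(t,t')$. Coordinates in $R$ have weight at least $1/2$. By averaging, we can choose $t_1,t_2\in(t,t']$, within $\sqrt\vartheta/\eta$ steps of $t$ and $t'$ respectively, at which
$$
\|r\|^2+\|\beta_R\|_1\lesssim\Omega/\sqrt\vartheta.
$$
By (D1) and (A.6), at these two times $\|X_R\beta_R\|^2\lesssim(\vartheta K/N)\,\Omega/\sqrt\vartheta$.

Let $\Delta$ denote the increment from $t_1$ to $t_2$. Since $\Delta\beta_{E^*}=X_{E^*}^T\Delta u$,
$$
X_{E^*}X_{E^*}^T\Delta u=-\Delta r-X_R\Delta\beta_R-X_B\Delta\beta_B.
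$$
Lemma A.2 and (A.8) give $\|\Delta\beta_B\|^2\lesssim\{1+\ell^2(\vartheta K/N)\kappa^2\}\Omega$. It follows that
$$
\|\Delta u\|^2\lesssim\big\{(N/K)\sqrt\vartheta+\ell^2\vartheta^2\kappa^2\big\}\Omega.
$$
The two end pieces are bounded by (A.9). Thus $\kappa^2\lesssim(N/K)\sqrt\vartheta+\ell^2\vartheta^2\kappa^2$, and (A.4) yields (A.10).

*Step 5: conclusion.* Suppose that (A.5) fails at $k_1$. Choose a minimal set $I\subset I_{k_1}$ with $\sum_{j\in I}(\beta_j^{k_0})^2>W$. Then $|I|\le n+1$. By Lemma A.2, (A.7) and (A.10),
$$
W<(1+a/\alpha)^2\sum_{j\in I}\max_k(f_j^k)^2\lesssim(1+a/\alpha)^2\ell^2\vartheta^{3/2}W.
$$
This contradicts (A.4), so (A.5) holds for all $k$.

The sets $I_k$ eventually stabilize, and the estimates above then hold on $[k_0,\infty)$. Since $\Omega(k_0,\infty)<\infty$, (A.10) shows that $u^k$ converges. By (A.8), so does $\beta^k$. Finiteness of $\Omega$ also gives $r^k\to0$ and $\psi(|\hat\beta_j|)\hat\beta_j=0$ for every $j$. The support of $\hat\beta$ contains $E^*$ and is contained in $E^*\cup B$. The bound on $\hat\beta_S$ follows from (A.7). $\square$

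### A.4 A deterministic approximation

Put $M=\sqrt N\|y\|=(1+h)K_0$ and $\mu=M/p$. For a Lipschitz function $b$ with $b(0)=0$, integration by parts gives $\mathbb E[Zb(Z)]=\mathbb E[b'(Z)]$.

Given $U_0>0$, define $\zeta_0$ by $U_0Q(\zeta_0)=\mu$. Our choices of $U_0$ will satisfy $\mu/U_0\le p^{-\delta/2}$, so that $\zeta_0\gtrsim\sqrt\ell$. Starting from $b_0(z)=U_0(z-\zeta_0)_+$, define
$$
b_{k+1}(z)=\big(b_k(z)+\eta zv_k-\eta\tilde w_k(z)\big)_+,\qquad U_{k+1}=U_k+\eta v_k.\tag{A.11}
$$
Here $\tilde w_k=1$ in the first block, and $\tilde w_k=\psi(b_{\bar k})$ afterwards. The number $v_k>0$ is chosen to preserve the identity
$$
\mathbb E[Zb_k(Z)]=\mu.\tag{A.12}
$$
It exists by continuity and monotonicity.

By induction, $b_k$ is continuous and piecewise linear, and it vanishes exactly on an interval $[0,\zeta_k]$. Beyond $\zeta_k$ its slope $J_k(z)$ is at least $U_k$, and $b_k(z)\le zU_k$. To carry out the induction, note that $zv_k-\tilde w_k(z)$ is increasing in $z$. It must be negative at $\zeta_k$, since otherwise the left side of (A.12) would increase.

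This argument also shows that $\zeta_k$ increases and that $v_k<1/\zeta_0$. For almost every fixed $z$, the slope $J_k(z)$ increases with $k$ until $\zeta_k$ passes $z$, and is zero thereafter.

Let $b^k$ be the vector with entries $b_k(z_j)$ for $j\notin S$, and zero on $S$.

**Lemma A.4.** *Let $k_f=im$, $t=ih$ and $K_f=pQ(\zeta_{k_f})$. Let $\bar J$ bound all the slopes up to time $k_f$. Suppose that $\zeta_{k_f}\le2\sqrt\ell$, that $K_f\ge N\ell$, and that either $i=1$ or $U_0\le1$. Then there are vectors $c^k$, supported on $E^\sharp=\mathcal T(\zeta_{k_f}+\ell^{-1/2})$, such that $X(b^k+c^k)=y$ and, for $k\le k_f$,*
$$
\|c^k\|+\|\beta^k-b^k-c^k\|\lesssim\ell^3(1+Lh)^{i-1}\left\{\sqrt{U_0M}+(1+t)\sqrt N+\Big(1+\frac t{U_0}\Big)\bar J\sqrt{\frac{NM}{U_0K_f}}\right\}.
$$

*Proof.* By (A.12),
$$
y-Xb^k=-\int_{\zeta_0}^\infty A(z)J_k(z)\,dz.
$$
Let $c^k$ be the minimum norm vector supported on $E^\sharp$ with $Xc^k=y-Xb^k$. We have $|E^\sharp|\gtrsim K_f$ and $pQ(\zeta_0)=M/U_0$. For fixed $z$, the total variation of $J_k(z)$ in $k$ is at most $2\bar J$. Hence (D4) and (D5) give
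$$
\max_k\|c^k\|+\sum_{k<k_f}\|c^{k+1}-c^k\|\lesssim\ell^2\bar J\sqrt{NM/(U_0K_f)}.\tag{A.13}
$$

Write $\tilde b^k=b^k+c^k$ and $\tilde r^k=\sqrt Nv_k\hat y$. Let $\tilde w^k$ have entries $\tilde w_k(z_j)$ outside $S$, and 1 on $S$. Consider the defect
$$
d^k=\mathcal S(\tilde b^k+\eta X^T\tilde r^k;\eta\tilde w^k)-\tilde b^{k+1}.
$$
It vanishes outside $S\cup E^\sharp$, by (A.11). Its norm on $S$ is at most $3\eta\sqrt N$. On $E^\sharp$ it equals $c_j^k-c_j^{k+1}$ unless $b_j^{k+1}+c_j^k<0$. In that case there is a further error of at most $2\eta$, and $|c_j^k|\ge U_0/\sqrt\ell$. Thus
$$
\|d^k\|\le\|c^{k+1}-c^k\|+2\eta\sqrt\ell\,\|c^k\|/U_0+3\eta\sqrt N.
$$

Because $\eta\|X\|^2\le1$, every vector $d$ satisfies
$$
\|d-\eta X^T(Xd+\tilde r^k)\|^2\le\|d\|^2+\eta\|\tilde r^k\|^2\le\|d\|^2+\eta N.
$$
Apply this to $d=\beta^k-\tilde b^k$, for which $r^k=-Xd$. Soft-thresholding is 1-Lipschitz in each argument. Therefore $D_k=\max(\|\beta^k-\tilde b^k\|,\sqrt N)$ satisfies
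$$
D_{k+1}\le D_k+\eta\sqrt N+\|d^k\|+\eta L\big(D_{\bar k}+\|c^{\bar k}\|\big)\mathbf 1\{k\ge m\}.
$$
Sum this inequality block by block, using (A.13) and $\|b^0\|^2\lesssim\ell U_0M$. $\square$

### A.5 Proof of Theorem 3.2 for long inner loops

Suppose that $h\ge\ell^{C_1}$. Put $\varepsilon=\ell^{-C_2}$ and $U_0=\varepsilon^{20}h$. The constants are chosen large, in the order $C_2$, $C_1$, $C_0$. In this section $x\prec y$ means $x\lesssim\ell^Cy$, with $C$ independent of these three constants.

In the first block, (A.11) has the explicit solution
$$
b_k(z)=U_k(z-\zeta_k)_+,\qquad U_k\zeta_k=U_0\zeta_0+k\eta,\qquad U_kQ(\zeta_k)=\mu.
$$
It follows that $\zeta_k\sim\tau$ for $k\le m$, that $U_m\sim h/\tau$, and that
$$
K:=pQ(\zeta_m)=M/U_m\sim\tau K_0.
$$
Lemma A.4 with $i=1$ gives, for $k\le m$,
$$
\|c^k\|+\|\beta^k-b^k\|\prec\varepsilon^{10}h\sqrt K.\tag{A.14}
$$

Let $E_1=\mathcal T(\zeta_m+\varepsilon)$ and $E=\{j\in E_1:\beta_j^m\ge\varepsilon U_m/2\}$. By (D3) and (A.14),
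$$
|E_1|\sim K,\qquad |E_1\setminus E|\prec\varepsilon^{18}K,\qquad \|\beta^m_{E^c}\|^2\prec\varepsilon^3KU_m^2.\tag{A.15}
$$
In particular, $X_EX_E^T\succeq c(K/N)I$.

To bound $F(\beta^m)$ we must also count the nonzero coordinates outside $E$. The Euclidean bound (A.14) is too weak for this purpose, so we examine the velocity $g^k=(\beta^{k+1}-\beta^k)/\eta$.

*Step 1: a reference velocity.* Let $q=\lceil\varepsilon^4m\rceil$, $k'=m-1-q$ and $\zeta=\zeta_{k'}$. Then $0\le\zeta_m-\zeta\prec\varepsilon^4$. Define
$$
v=\frac{\mathbb E[Z;Z>\zeta]}{\mathbb E[Z^2;Z>\zeta]}\le\frac1\zeta,\qquad \tilde r=\sqrt Nv\hat y,\qquad \tilde g=X^T\tilde r-\tilde\pi.
$$
Here $\tilde\pi_j=1$ on $\mathcal T(\zeta)$, $\tilde\pi_j=0$ on $S$, and $\tilde\pi_j=z_jv$ otherwise.

Thus $\|\tilde\pi\|_\infty\le1$. The entries of $\tilde g$ are bounded on $\mathcal T(\zeta)$, have norm $O(\sqrt N)$ on $S$, and vanish elsewhere. The choice of $v$ makes $\mathbb E[Z(Zv-1);Z>\zeta]=0$, so (D4) gives
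$$
\|\tilde g\|^2\lesssim K,\qquad \|X\tilde g\|\prec\sqrt K.
$$

*Step 2: the speed.* Let $g=g^{m-1}$. We show that
$$
\|g\|^2-\|\tilde g\|^2\prec\varepsilon^4K.\tag{A.16}
$$
The argument is a discrete form of the regularizing estimate of Brézis (1973). Within the first block, nonexpansiveness of thresholding gives $\|g^{k+1}\|^2\le\|g^k\|^2-\eta\|Xg^k\|^2$. Convexity of the $\ell_1$ norm then gives
$$
F_0(\beta^k)-F_0(\beta^{k+1})\ge\eta\|g^k\|^2-\tfrac12\eta^2\|Xg^k\|^2\ge\eta\|g^{k+1}\|^2.
$$
Put $\theta=b^{k'}+c^{k'}$, and sum (A.2) over $k'\le k<m-1$. Using the last two displays, we obtain
$$
2q\eta\{F_0(\beta^{m-1})-F_0(\theta)\}+q(q-1)\eta^2\|g\|^2+\|\beta^{m-1}-\theta\|^2\le\|\beta^{k'}-\theta\|^2.
$$

The vector $\theta$ is supported on $\mathcal T(\zeta)$ and satisfies $X\theta=y$. From $\frac12\|r\|^2\ge\tilde r^Tr-\frac12\|\tilde r\|^2$ and $\|\beta\|_1\ge\tilde\pi^T\beta$ we get, for every $\beta$,
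$$
F_0(\beta)-F_0(\theta)\ge-\|\tilde g\|\,\|\beta-\theta\|-\Delta_0,\qquad \Delta_0=\tfrac12\|\tilde r\|^2+2\sum_j(\theta_j)_-.
$$
On $E^\sharp$ we have $(\theta_j)_-\le(c_j^{k'})^2/b_j^{k'}$ and $b_j^{k'}\gtrsim h/\ell$. Elsewhere $\theta_j\ge0$. Hence $\Delta_0\prec N+\varepsilon^{20}hK$. Combining these inequalities gives
$$
(1-1/q)\|g\|^2\le\|\tilde g\|^2+\frac{\|\beta^{k'}-\theta\|^2}{(q\eta)^2}+\frac{2\Delta_0}{q\eta}.
$$
Since $q\eta\ge\varepsilon^4h\ge1$ and $1/q\le\eta\lesssim N/K$, (A.16) follows from (A.14).

*Step 3: the direction.* Write $g=X^Tr-\pi$, where $r=r^{m-1}$ and $\pi\in\partial\|\beta^m\|_1$. On $E$ we have $\pi=\tilde\pi=1$. Therefore
$$
\|r-\tilde r\|\lesssim\sqrt{N/K}\,\|g-\tilde g\|\lesssim\sqrt N.\tag{A.17}
$$
The number of $j\in\mathcal T(\zeta)$ with $\pi_j\ne1$ is $\prec\varepsilon^4K$. Indeed, (D3) counts those with $z_j\le\zeta_m+\varepsilon^4$, and (A.14) counts the rest. It follows that
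$$
|(g-\tilde g)^T\tilde g|=\big|(r-\tilde r)^TX\tilde g-(\pi-\tilde\pi)^T\tilde g\big|\prec\sqrt{NK}+N+\varepsilon^4K.
$$
Together with (A.16), this gives $\|g-\tilde g\|^2\prec\varepsilon^4K$.

*Step 4: conclusion.* Let $B$ consist of the $j\notin S$ with $z_j\le\zeta-\varepsilon$ and $\beta_j^m\ne0$. On $B$ we have $|\pi_j-\tilde\pi_j|\ge\varepsilon/\zeta$. Since $\pi-\tilde\pi=X^T(r-\tilde r)-(g-\tilde g)$, (D1) and (A.17) give
$$
|B|\varepsilon^2/\ell\lesssim(1+|B|\ell/K)\|g-\tilde g\|^2.
$$
Hence $|B|\prec\varepsilon^2K$.

Including $S$, the set $E_1\setminus E$ and the band $\zeta-\varepsilon<z_j\le\zeta_m+\varepsilon$, the number of nonzero coordinates outside $E$ is $\prec\varepsilon K$. Also $\|r^m\|\le\|r\|+\sqrt\eta\|g\|\lesssim\sqrt N$.

In view of (A.15), Proposition A.3 applies at $k_0=m$ with $n=\ell^C\varepsilon K$ and $\alpha=\varepsilon U_m/2-a\ge a$. The left side of (A.4) is $\prec\varepsilon^{3/2}$. The support of $\hat\beta$ therefore differs from $E_1$ in $o(K)$ elements, and
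$$
\frac{\|\hat\beta_S\|^2}{\|y\|^2}\prec\frac{\varepsilon^3KU_m^2N}{M^2}=\frac{\varepsilon^3N}K\to0.
$$
Since $s\le N=o(K)$, this proves (i), (ii) and the first assertion of (iii) when $h\ge\ell^{C_1}$. $\square$

### A.6 Proof of Theorem 3.2 for short inner loops

Suppose now that $h<\ell^{C_1}$. Put $\varepsilon=\Lambda^{-C_3}$ and $U_0=\varepsilon^{10}$. We choose $C_3$ large and then enlarge $C_0$. In this section $x\prec y$ means $x\lesssim\Lambda^Cy$, where $C$ may depend on $C_1$ but not on $C_3$ or $C_0$. We write $x\approx y$ if $x\prec y$ and $y\prec x$.

Subscripts $i$ on $b$, $J$, $U$ and $\zeta$ now refer to time $im$. Let $V_i=U_{i+1}-U_i$, so that $V_i\lesssim h/\sqrt\ell$. A coordinate of (A.11) that reaches zero stays there. Hence, for $i\ge1$,
$$
b_{i+1}(z)=\big(b_i(z)+zV_i-h\psi(b_i(z))\big)_+.\tag{A.18}
$$
For almost every $z>\zeta_{i+1}$, this gives
$$
J_{i+1}(z)=J_i(z)\big(1+Lh\,\mathbf 1\{a_0<b_i(z)<a\}\big)+V_i.\tag{A.19}
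$$
Define $\xi_i$ by $b_i(\xi_i)=a$. The sequence $\xi_i$ decreases. Put $\Gamma_i=(1+Lh)^i$, and let $i_0$ be the first index with $i_0h\ge1$.

**Lemma A.5.** *The sequences $\zeta_i$ and $\xi_i$ have a common limit $\zeta_*\le2\sqrt\ell$, and $Q(\zeta_*)=\mu\ell^{O(1)}$. Moreover, $U_\infty=\lim U_i\prec1$ and $J_i\prec\Gamma_i$. For a suitable $C$, whenever $\Gamma_i\ge\Lambda^C$,*
$$
\xi_i-\zeta_i\approx\Gamma_i^{-1},\qquad U_\infty-U_i\approx\Gamma_i^{-1},\qquad \xi_i-\zeta_*\prec\Gamma_i^{-2},
$$
*and the density of $Z$ on $[\zeta_i,\xi_i]$ is $\approx\mu$.*

*Proof.* From (A.12), $J_i\ge U_i$ and $b_i\le zU_i$, we have
$$
U_iQ(\zeta_i)\le\mu\le U_i\,\mathbb E[Z^2;Z>\zeta_i].\tag{A.20}
$$
Since $\mu\ge1/p$, it follows that $\zeta_i\le2\sqrt\ell$ whenever $U_i\prec1$.

We first bound $U_\infty$. Suppose that $i\ge1$ is the first index with $U_i\ge4a\sqrt\ell/\log\ell$. Then $\xi_i-\zeta_i\le(\log\ell)/(4\sqrt\ell)$, so $Q(\zeta_i)/Q(\xi_i)\lesssim\sqrt\ell$. Every $z>\xi_i$ subsequently gains $z(U_\infty-U_i)$. By (A.12),
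$$
(U_\infty-U_i)\,\mathbb E[Z^2;Z>\xi_i]\le a\,\mathbb E[Z;Z>\zeta_i].
$$
Thus $U_\infty-U_i\lesssim1$. Whether or not such an index exists, we conclude that
$$
\sqrt\ell\,U_\infty\lesssim\ell/\log\ell+h.\tag{A.21}
$$

Next we show that $U_{i_0}\gtrsim\ell^{-1/2}$. Take $z=3\sqrt\ell$, so that $b_{i_0}(z)>0$. Either $zU_{i_0}>a/2$, or the weight at $z$ has always been at least $1/2$. In the second case $0<b_{i_0}(z)\le zU_{i_0}-1/2$. Both cases give the bound. Now (A.20) and (A.21) yield $Q(\zeta_i)=\mu\ell^{O(1)}$ for all $i\ge i_0$.

By (A.19), $J_i\le U_i\Gamma_i$. For a lower bound, let $i\ge i_0$ and $\zeta_i<z<\xi_i$. Then $z\lesssim\sqrt\ell$, and $0<b_{i'}(z)<a$ for $1\le i'\le i$. For MCP, every block after the first therefore multiplies the slope by at least $1+Lh$.

For SCAD, this can fail only in blocks where the weight is 1. Since $b_i(z)>0$, there are at most $zU_\infty/h$ such blocks. By (A.21), they cost a total factor of at most $\exp(C\ell/\log\ell)(1+Lh)^C\prec1$.

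For both penalties, then, $J_i\approx\Gamma_i$ on $(\zeta_i,\xi_i)$. This gives $\xi_i-\zeta_i\approx\Gamma_i^{-1}$ and the common limit. It also gives the assertion about the density once $\xi_i-\zeta_i\le\ell^{-1/2}$.

For $z>\zeta_i$, (A.18) implies
$$
zV_i-h\psi(b_i)\le b_{i+1}-b_i\le zV_i-\min\{b_i,h\psi(b_i)\}.
$$
Multiply by $z$, integrate, and use (A.12). The left inequality gives $V_i\prec h/\Gamma_i$. For the right inequality, note that the event $a/4\le b_i(Z)\le a/2$ has probability $\approx\mu/\Gamma_i$, and on it the minimum is $\gtrsim\min(1,h)\approx h$. Hence $V_i\approx h/\Gamma_i$. Summation gives $U_\infty-U_i\approx\Gamma_i^{-1}$.

Finally, $b_i(\xi_{i+1})\ge a-\xi_iV_i$. The lower bound on the slope gives $\xi_i-\xi_{i+1}\prec h/\Gamma_i^2$. Summation gives the remaining assertion. $\square$

The last estimate in Lemma A.5 says that only a fraction of order $\varepsilon^2$ of the surviving coordinates finish within $\varepsilon$ of the threshold $a$. This is what makes (A.4) hold.

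Let $i_1$ and $i_2$ be the first indices with $\Gamma_i\ge\varepsilon^{-1}$ and $\Gamma_i\ge\varepsilon^{-2}$, respectively. Let $i_3=i_2+\lceil1/h\rceil$. Apply Lemma A.4 with $i=i_3$. Here $\Gamma_{i_3}\prec\varepsilon^{-2}$, $\bar J\prec\varepsilon^{-2}$, $t\prec\varepsilon^{-1}$ and $K_f\approx M$. Its bound is therefore $\prec\varepsilon^3\sqrt M+\varepsilon^{-20}\sqrt N$. For large $C_0$ we obtain
$$
\|c^k\|+\|\beta^k-b^k\|\le\varepsilon^2\sqrt M,\qquad k\le i_3m.\tag{A.22}
$$

Set $E_1=\mathcal T(\xi_{i_1})$ and $B=\mathcal T(\zeta_{i_2})\setminus E_1$. By Lemma A.5 and (D3),
$$
|E_1|\sim pQ(\zeta_*),\qquad |B|\prec\varepsilon^2M,\qquad E^\sharp\subset E_1.
$$
For $k\ge i_2m$, the vector $b^k$ is supported on $E_1\cup B$ and has entries $\prec1$. On $E_1$ its entries are at least $a+2\alpha$, for some $\alpha\approx\varepsilon$, and their further changes are $\prec\varepsilon^2$.

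Take $b^{i_2m}+c^{i_2m}$, set its entries on $B$ to zero, and restore the fit by a minimum norm correction on $E_1$. This gives a vector $\theta$, supported on $E_1$, with $X\theta=y$. By (D1) and (D5), the correction is no larger in norm than the part removed. Hence (A.22) gives
$$
\|\beta^k-\theta\|^2\prec\varepsilon^2M,\qquad i_2m\le k\le i_3m.
$$
Average (A.2) over this interval, and use (A.1) and the descent property. Since $(i_3-i_2)h\ge1$ and $F(\theta)\le|E_1|\rho_\infty$, we find that
$$
F(\beta^{i_3m})\le|E_1|\rho_\infty+\Lambda^C\varepsilon^2M.
$$

Let $k_0=i_3m$ and $E=\{j\in E_1:\beta_j^{k_0}\ge a+\alpha\}$. By (A.22), both $|E_1\setminus E|$ and $\|\beta^{k_0}_{E^c}\|^2$ are $\prec\varepsilon^2M$. Proposition A.3 therefore applies with $n=\Lambda^C\varepsilon^2M$, because the left side of (A.4) is $\prec\varepsilon^3\varepsilon^{-2}=\varepsilon$.

The support of the limit differs from $E_1$ in $o(|E_1|)$ elements. Thus
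$$
\hat K\sim pQ(\zeta_*)=K_0\ell^{O(1)},\qquad \|\hat\beta_S\|^2/\|y\|^2\prec\varepsilon^2N/M\to0.
$$
This proves (i) and (ii) when $h<\ell^{C_1}$. $\square$

### A.7 The model size for MCP

Retain the notation of Section A.6. Let the penalty be MCP, and suppose that $h\to0$. It remains to prove that $Q(\zeta_*)\sim e^{-\gamma}\mu/(a\tau)$. We have $Q(\zeta_i)=\mu\ell^{O(1)}$ for all $i$, so $\zeta_i\sim\tau$ uniformly.

For $i\ge1$, the function $b_i$ has a constant slope $J_i$ on $(\zeta_i,\xi_i)$, and its slope beyond $\xi_i$ is at most $J_i$. From (A.18),
$$
J_{i+1}=(1+h/a)J_i+V_i,\qquad \zeta_{i+1}-\zeta_i=\frac{h-\zeta_iV_i}{J_{i+1}}.
$$
Put $x_i=a\tau/J_i=\tau(\xi_i-\zeta_i)$. This sequence decreases to zero, and $x_1\to\infty$. Fix a large number $D$. Let $i'$ and $i''$ be the first indices with $x_i\le D$ and $x_i\le1/D$, respectively.

For $i'\le i<i''$ we have $J_i\asymp\tau$, with constants depending on $D$. Hence
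$$
\log(x_i/x_{i+1})\sim h/a,\qquad \zeta_{i+1}-\zeta_i=o(1/\tau).
$$
Conditionally on $Z>\zeta_i$, the variable $\tau(Z-\zeta_i)$ converges in law to a standard exponential variable $\mathcal E$, and $Z/\tau\to1$ in $L^2$. The positive part in (A.18) affects only $(\zeta_i,\zeta_{i+1})$, an interval of conditional probability $o(1)$. Thus (A.12) gives
$$
\frac{\zeta_iV_i}h=\mathbb E(1-\mathcal E/x_i)_++o(1)=1-\frac{1-e^{-x_i}}{x_i}+o(1).
$$
It follows that
$$
\log\frac{Q(\zeta_i)}{Q(\zeta_{i+1})}=\frac ha\big\{1-e^{-x_i}+o(1)\big\}.
$$
Sum over $i'\le i<i''$, and use $0\le\zeta_*-\zeta_{i''}\le1/(D\tau)$. This gives
$$
\log\frac{Q(\zeta_{i'})}{Q(\zeta_*)}=\int_0^D\frac{1-e^{-x}}x\,dx+O(1/D)+o(1).
$$

Since $\mu=\mathbb E[b_{i'}'(Z)]$,
$$
J_{i'}\{Q(\zeta_{i'})-Q(\xi_{i'})\}\le\mu\le J_{i'}Q(\zeta_{i'}).
$$
Therefore $\mu=(a\tau/D)\,Q(\zeta_{i'})\{1+O(e^{-D})+o(1)\}$. Finally,
$$
\int_0^D\frac{1-e^{-x}}x\,dx-\log D\to\gamma\qquad\text{as }D\to\infty.
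$$
Letting $p\to\infty$ and then $D\to\infty$ gives $Q(\zeta_*)\sim e^{-\gamma}\mu/(a\tau)$. Since $p\mu=M\sim K_0$, this completes the proof of Theorem 3.2. $\square$
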